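# How Much Should the Best Reviewer Be Trusted? A Truthful Scoring Mechanism That Learns the Owner's Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study owner-assisted scoring when the owner of $n$ items is fallible and her reliability is unknown. The Isotonic Mechanism enforces her ranking whatever the reviews say. Discounting rankings that disagree with the reviews is the obvious repair, but it can reward her for discrediting herself. For Gaussian review noise and bounded qualities, we construct a mechanism that learns how far to trust the ranking and is exactly truthful for every nondecreasing convex utility. Its total squared error exceeds that of a Bayesian who knows all of the owner's beliefs by $n^{1/3}$, up to logarithmic factors, and this exponent is optimal. For large $n$ it beats the raw scores under every ranking, however wrong. Correcting the order of two adjacent items never hurts the owner. We prove that no mechanism with sublinear regret can extend this guarantee to all pairs of items, although the Isotonic Mechanism does.

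## 1 Introduction

An author who submits several papers to a conference knows things about them that the reviewers do not. Su [19] showed how to use this knowledge: ask the author for a ranking, and project the review scores onto the vectors that respect it. Under this Isotonic Mechanism, an owner with convex utility reports the true ranking. For bounded qualities, the total squared error falls from order $n$ to order $n^{1/3}$. The mechanism has since been tested at ICML [18].

The accuracy guarantee requires the ranking to be correct, and an honest ranking need not be. Coauthors, for instance, often disagree about the order of their joint papers [14]. If the owner is guessing, the mechanism pools nearly all her scores and discards what the reviewers learned. Su [19] proposes softening the constraint, for example by averaging the adjusted and raw scores, and leaves the weight unspecified.

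The reviews themselves show how good a ranking is, which suggests a question. *Can a mechanism learn how much to trust the owner without giving her a reason to look untrustworthy?* The difficulty is that an owner with convex utility likes noise. If a poor ranking restores the noisy raw scores, she may submit one on purpose. We show that no data-driven choice of the averaging weight escapes this problem (Proposition 3.1).

Nevertheless, the answer is yes. We introduce the *Isotonic Tweedie Mechanism*, which asks only for a ranking and has three properties.

- It is exactly truthful for every nondecreasing convex utility, even if the owner is uncertain about her items (Theorem 1).
- If her beliefs are ordered by likelihood ratio, its risk is within $\tilde O(n^{1/3})$ of the Bayes risk given those beliefs (Theorem 2). No richer questionnaire could therefore gain more than $\tilde O(n^{1/3})$.
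- For large $n$, it improves on the raw scores whatever ranking it receives (Theorem 3).

The truthfulness proof in [19] shows more generally that exchanging any wrongly ordered pair weakly benefits the owner. We prove that this stronger property is incompatible with approaching the Bayes risk (Theorem 4). A different incentive argument is thus needed.

Follow-up work on the Isotonic Mechanism treats other message spaces [20], exponential families [23], coauthorship [22], and awards [21]. Closest to our setting, Wu et al. [22] consider noisy perceptions and weight owners by credentials that the organizer supplies. Zhang et al. [25] obtain truthful accept/reject rules for authors with noisy signals. To our knowledge, no earlier truthful mechanism adapts to the owner's reliability and attains the Bayes risk. Our estimates belong to the empirical Bayes tradition [15, 2, 9, 5], which includes methods using nonstrategic side information [8, 26, 7]; see [11] for estimation under likelihood ratio order. The exponent $1/3$ is the familiar one from isotonic regression, and our contribution is to attain it under exact incentive constraints. In economics, the credibility of comparative statements is studied in [3, 6].

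## 2 Methodology

There are $n\ge2$ items with true scores $R_i\in[0,V]$ and raw scores $y_i=R_i+z_i$. The noise is Gaussian with known variance, which we scale to one, and $V>0$ is known. Before seeing $\mathbf y$, the owner reports a ranking $\pi$, where $\pi(1)$ is the item she declares best.

Let $G_i$ be the law of $R_i$ given the owner's information, which we call her *belief*. Let $p_i=G_i*\phi$, where $\phi$ is the standard normal density. An organizer who knew $G_i$ would use Tweedie's formula [5],
$$\mu_i(y):=\mathbb E[R_i\mid y_i=y]=\frac{y\,p_i(y)+p_i'(y)}{p_i(y)}.$$
Our mechanism imposes the ranking on the functions $\mu_i$ at each fixed $y$. It may still give a lower-ranked item the higher final score if that item's review is better.

We need some notation. Put $\ell=\lceil\log n\rceil$ and $m=\ell^{32}$; we make no attempt to optimize powers of $\ell$. Divide $[-\ell,\ell)$ into $2\ell^2$ *bins* of length $1/\ell$. Within a bin $[c,c+1/\ell)$, use the coordinate $u=\ell(y-c)$ and write $u_i=\ell(y_i-c)$. With $P_0,P_1,\dots$ the orthonormal Legendre polynomials on $[0,1]$, define
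$$\mathcal Tg(u)=(c+u/\ell)g(u)+\ell g'(u),\qquad K(u,v)=\sum_{r=0}^{\ell}P_r(u)P_r(v),\qquad J(u,v)=\sum_{r=0}^{\ell}\mathcal TP_r(u)\,P_r(v).$$
The kernels $J$ and $K$ estimate the numerator and denominator of Tweedie's formula.

> **The Isotonic Tweedie Mechanism.** Give every item its raw score clipped to $[0,V]$. Then apply Steps 1–4 to each *large* bin, meaning one with $N\ge m$ items.
>
> 1. List the bin's items in the reported order. Cut the list into $D=\lfloor N/m\rfloor$ consecutive blocks of size $m$, adding the remainder to the last. Let $j(i)$ be the block of item $i$.
>
> 2. Draw independent centered Laplace variables $\zeta_j$ of scale $\ell^{12}$, and set
> $$W_j(u)=\sum_{i:\,j(i)=j}K(u,u_i),\qquad B_j(u)=\zeta_j+\sum_{i:\,j(i)=j}J(u,u_i).$$
> The bin is *regular* if $W_j>0$ and $-1\le B_j/W_j\le V+1$ on $[0,1]$ for all $j$. If it is not, skip Steps 3–4.
>
> 3. For each $u$, let $(F_1(u),\dots,F_D(u))$ solve
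> $$\min_{r_1\ge\cdots\ge r_D}\ \sum_jW_j(u)\Big(\frac{B_j(u)}{W_j(u)}-r_j\Big)^2 .$$
>
> 4. Let $\hat\nu$ be the sum over $j$ of the images of the measures $W_j(u)\,du$ under $F_j$. It has mass $N$; let $Q:(0,N)\to\mathbb R$ be its quantile function. Sort the items increasingly by $g_i:=F_{j(i)}(u_i)$, breaking ties by the reported order. Draw $\omega$ uniformly from $(0,1)$, and give the $r$th item the score $Q(r-\omega)$.
>
> Finally, with probability $1/n$, replace the whole output by a lottery. Draw a position $p$ with probability $2(n-p)/(n(n-1))$. Give every item the score $V+2$ if $y_{\pi(p)}>0$, and $-1$ otherwise.

For $n$ below a constant $n_0(V)$ determined by the proofs, Steps 1–4 are omitted. We write $\widehat{\mathbf R}(\pi)$ for the output.

The natural estimate would be $g_i$ itself. Three further ingredients serve the incentives. The Laplace noise, a tool from differential privacy [4], turns monotonicity of a mean into stochastic monotonicity. Step 4, which resembles the triple-goal estimates of [16], gives the owner's utility a closed form. The lottery absorbs the effect of irregular bins; mixing in a strictly truthful mechanism with small probability is an idea from [12].

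### 2.1 Optimality

**Assumption 2.1.** The owner maximizes $\mathbb E\sum_iU(\widehat R_i)$ for a nondecreasing convex function $U:\mathbb R\to\mathbb R$.

**Assumption 2.2.** Given the owner's information, $R_1,\dots,R_n,z_1,\dots,z_n$ are independent, with $z_i\sim\mathcal N(0,1)$ and $R_i\sim G_i$ supported in $[0,V]$.

The mechanism knows neither $U$ nor the beliefs. Write $G\succeq_{\rm lr}G'$ if the two laws have densities $\gamma,\gamma'$, relative to a common measure, such that $\gamma(a)\gamma'(b)\ge\gamma(b)\gamma'(a)$ whenever $a>b$.

**Assumption 2.3.** There is a *true ranking* $\pi^\star$ with $G_{\pi^\star(i)}\succeq_{\rm lr}G_{\pi^\star(j)}$ for all $i<j$.

*Remark.* Point masses give the perfectly informed owner of [19]. Identical beliefs give an owner who cannot tell her items apart. In between, let the $R_i$ be i.i.d. from any prior on $[0,V]$, and let the owner observe them with independent Gaussian errors of any common variance. Then Assumption 2.3 holds, with $\pi^\star$ the order of her observations.

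**Theorem 1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) For every fixed $\mathbf R\in[0,V]^n$ and every report, exchanging two adjacent items that are in the wrong order does not decrease the owner's expected utility.*

*(b) Under Assumption 2.3, reporting $\pi^\star$ is optimal.*

*Unless $U$ is constant on $[-1,V+2]$, the gain in (a) is strict, and the optimal report in (b) is unique up to permuting items with identical beliefs.*

We turn to accuracy. Let $\mathrm{Bayes}=\sum_i\mathbb E(\mu_i(y_i)-R_i)^2$. No procedure that uses the reviews and the owner's information has smaller risk. Throughout, $C$ denotes constants depending only on $V$, and $\tilde O$ hides such a constant and an absolute power of $\log n$.

**Theorem 2.** *Under Assumptions 2.2 and 2.3, if the owner has $k$ distinct beliefs, then*
$$\mathbb E\|\widehat{\mathbf R}(\pi^\star)-\mathbf R\|^2\le\mathrm{Bayes}+\tilde O\big(\min\{k,n^{1/3}\}\big).$$

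We call the excess over $\mathrm{Bayes}$ the *regret*.

*Remark.* The exponent $1/3$ is optimal even without incentives, by the usual hypercube argument. Take point-mass beliefs, so that $\mathrm{Bayes}=0$, and form $\lfloor n^{1/3}\rfloor$ groups of nearly equal size. Give each group one of two scores at distance $V/(2\lfloor n^{1/3}\rfloor)$, chosen by a fair coin, and stagger the groups so that the ranking is fixed. For each group, its size times the squared distance is of constant order. Each group therefore contributes a positive constant to the risk of any estimator.

*Remark.* The Isotonic Mechanism can have linear regret. If all beliefs equal one nondegenerate law, its output has expected squared distance $O(\log n)$ from the constant prior mean [17].

The next result makes no assumption on the ranking. Let $\mathrm{OPT}(\pi)$ be the infimum of $\sum_i\mathbb E(h_i(y_i)-R_i)^2$ over measurable functions satisfying $h_{\pi(1)}\ge\cdots\ge h_{\pi(n)}$ pointwise.

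**Theorem 3.** *Under Assumption 2.2, every ranking $\pi$ satisfies*
$$\big(\mathbb E\|\widehat{\mathbf R}(\pi)-\mathbf R\|^2\big)^{1/2}\le\mathrm{OPT}(\pi)^{1/2}+\tilde O(n^{1/6}),\qquad \mathrm{OPT}(\pi)\le\frac{V^2}{V^2+4}\,n .$$

The raw scores have risk $n$. For large $n$, the mechanism therefore beats them for every fixed $\mathbf R$ and every ranking. Taking all $h_i$ equal shows that it also matches, to first order, the best rule that applies one function to every raw score.

### 2.2 Proofs

For $n<n_0$, only the lottery depends on the report. Theorem 1(a) then follows from the lottery calculation in its proof, and the error bounds hold by enlarging constants. We therefore assume that $n$ is large in terms of $V$. Lemmas 2.4, 2.5 and 2.7 are proved in the Appendix.

For an interval $A$ of block indices, write $W_A=\sum_{j\in A}W_j$, and similarly for other block quantities. Let $N_j$ be the size of block $j$. We use two standard properties of isotonic regression with positive weights [1, Chapter 1]:
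$$F_j=\min_{s\le j}\max_{r\ge j}\frac{B_{[s,r]}}{W_{[s,r]}}=\max_{r\ge j}\min_{s\le j}\frac{B_{[s,r]}}{W_{[s,r]}},\tag{1}$$
$$\sum_{j\le r}W_jF_j\ge\sum_{j\le r}B_j,\quad\text{with equality if }r=D\text{ or }F_r>F_{r+1}.\tag{2}$$
By (2), for every $t$,
$$\sum_jW_j(F_j-t)_+=\max_{0\le r\le D}\sum_{j\le r}(B_j-tW_j),\tag{3}$$
the maximum being attained at $r=\#\{j:F_j>t\}$.

Given that an item with true score $a$ falls in the bin $[c,c+1/\ell)$, its coordinate has density
$$q_a(u)\propto\exp\big((a-c)u/\ell-u^2/(2\ell^2)\big),\qquad 0\le u\le1.$$
Since $|a-c|\le2\ell$, direct calculation gives
$$e^{-6}\le q_a\le e^6,\qquad|\partial_a\log q_a|\le1/\ell,\qquad\mathcal Tq_a=a\,q_a.\tag{4}$$

**Lemma 2.4.** *We have $\int_0^1K(u,v)\,du=1$ and $|J|+(V+1)|K|\le\ell^6$. For $v\sim q_a$, the quantities*
$$\mathbb EK(u,v)-q_a(u)\qquad\text{and}\qquad\mathbb EJ(u,v)-a\,q_a(u),$$
*and their derivatives in $a$, are at most $n^{-3}$ in absolute value, for all $u\in[0,1]$ and $a\in[0,V]$.*

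Condition on which items fall in which bins. The pairs $(R_i,y_i)$ remain independent. Let $\bar G_i$ be the conditional law of $R_i$. In a large bin, define
$$w_j(u)=\sum_{i:\,j(i)=j}\int q_a(u)\,d\bar G_i(a),\qquad b_j(u)=\sum_{i:\,j(i)=j}\int a\,q_a(u)\,d\bar G_i(a).$$

**Lemma 2.5.** *For each large bin there is an event $\mathcal E$, of conditional probability at least $1-e^{-\ell^2/3}$, on which the bin is regular and, for all $j$, $u$ and intervals $A$,*
$$W_j\le2w_j,\qquad\Big|\frac{B_A}{W_A}-\frac{b_A}{w_A}\Big|\le\frac{C\ell^{15}}{\sqrt{N_A}}.$$

The kernels oscillate, so an item's contribution to (3) need not increase with its raw score. The following lemma is the substitute on which truthfulness rests.

**Lemma 2.6.** *Fix $u\in[0,1]$ and $t\in[-1,V+1]$. Let $X=J(u,v)-tK(u,v)$ with $v\sim q_a$, and let $\zeta$ be an independent Laplace variable of scale $\ell^{12}$. Then $X+\zeta$ is stochastically increasing in $a\in[0,V]$.*

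*Proof.* By Lemma 2.4 and (4),
$$\partial_a\mathbb EX\ge q_a(u)\big(1+(a-t)\,\partial_a\log q_a(u)\big)-(V+2)n^{-3}\ge e^{-7}.$$
Let $p_\zeta$ be the density of $\zeta$. Its logarithm is $\ell^{-12}$-Lipschitz. For any $s$ and $|x|\le\ell^6$, it follows that
$$\mathbb P(x+\zeta>s)=\mathbb P(\zeta>s)+p_\zeta(s)\big(x+\eta_s(x)\big),\qquad|\eta_s(x)|\le\ell^6(e^{\ell^{-6}}-1)\le2.$$
Substitute $x=X$, multiply by $\partial_a\log q_a(v)$, and take expectations. This multiplier has mean zero and absolute value at most $1/\ell$, so
$$\partial_a\mathbb P(X+\zeta>s)\ge p_\zeta(s)\,(e^{-7}-2/\ell)>0.\qquad\square$$

**Proof of Theorem 1.** All scores lie in $[-1,V+2]$. If $U$ is constant there, nothing needs proving. Otherwise normalize $U(-1)=0$ and $U(V+2)=1$. On $[-1,V+1]$ we can write
$$U(x)=\int(x-t)_+\,d\kappa(t)$$
for a nonnegative measure $\kappa$ on that interval. Its mass is at most $U(V+2)-U(V+1)\le1$.

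Let $H(\mathbf a)$ be the expected utility when the true scores, listed in the reported order, are $\mathbf a$. Suppose $\epsilon:=a_p-a_{p+1}>0$, and let $\mathbf a'$ have these two entries exchanged. We show that $H(\mathbf a)>H(\mathbf a')$.

*A surrogate for the utility.* Averaged over $\omega$, the utility from a regular bin is $\int U\,d\hat\nu$. By (3), this equals
$$\int_0^1\!\!\int\max_{0\le r\le D}\sum_{j\le r}\big(B_j(u)-tW_j(u)\big)\,d\kappa(t)\,du.\tag{5}$$
Let $S$ be the sum of (5) over all large bins, regular or not, plus the utility of the clipped scores of all other items. We claim that $\mathbb E_{\mathbf a}S\ge\mathbb E_{\mathbf a'}S$.

View $\mathbf a$ and $\mathbf a'$ as two reports about the same items, and condition on the items' bins. The exchange affects $S$ only if the two items share a large bin and lie in different blocks. These blocks are then consecutive, say $j$ and $j+1$.

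Fix $(u,t)$. Condition also on the other items' raw scores and on all Laplace variables except $\zeta_j$ and $\zeta_{j+1}$. Put $Y=B_j-tW_j$ and $Y'=B_{j+1}-tW_{j+1}$. There are constants $\alpha,\beta$, the same for both reports, such that the maximum in (5) equals a common constant plus
$$\max\{\alpha,\ Y,\ Y+Y'+\beta\}=\max\{\alpha,\ Y+Y'+\beta\}+\big(\min\{Y-\alpha,\ -Y'-\beta\}\big)_+ .$$
The exchange preserves $Y+Y'$, and hence the first term on the right. The second term is nondecreasing in $Y$ and nonincreasing in $Y'$. Under either report, $Y$ and $Y'$ are independent. By Lemma 2.6, placing the better item in block $j$ makes $Y$ stochastically larger and $Y'$ stochastically smaller. Taking expectations and integrating over $(u,t)$ proves the claim.

*Irregular bins.* Let $\Delta$ be the utility before the lottery, averaged over $\omega$, minus $S$. It is a function of the Laplace variables and of the raw scores in reported order. By Lemma 2.5, it vanishes outside an event of probability at most $2\ell^2e^{-\ell^2/3}$. Moreover, $|\Delta|\le n\ell^6+\sum|\zeta_j|$, where the sum has at most $n$ terms. Cauchy–Schwarz gives $\mathbb E_{\mathbf a}\Delta^2\le n^{-10}$.

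The $\chi^2$ divergence between $\mathcal N(\mathbf a',I)$ and $\mathcal N(\mathbf a,I)$ is $e^{2\epsilon^2}-1\le C\epsilon^2$. By Cauchy–Schwarz again,
$$|\mathbb E_{\mathbf a}\Delta-\mathbb E_{\mathbf a'}\Delta|\le C\epsilon n^{-5}.$$

*The lottery.* With $\Phi$ the normal distribution function, the lottery contributes
$$\frac{2\,(\Phi(a_p)-\Phi(a_{p+1}))}{n(n-1)}\ge2\phi(V)\,\epsilon n^{-2}$$
to $H(\mathbf a)-H(\mathbf a')$. This exceeds the previous error, which proves (a).

For (b), consider adjacent items with beliefs $G\succeq_{\rm lr}G'$ and densities $\gamma,\gamma'$. Given true scores $a$ and $b$ for these items, let $d(a,b)$ be the expected gain from listing the first ahead of the second. Then $d(a,b)=-d(b,a)$, and $d(a,b)>0$ for $a>b$ by (a). The overall gain is
$$\iint_{a>b}d(a,b)\,\big[\gamma(a)\gamma'(b)-\gamma(b)\gamma'(a)\big]\ge0.$$
Equality forces $G\otimes G'=G'\otimes G$, that is, $G=G'$. Any report can be sorted into $\pi^\star$ by such adjacent exchanges. $\square$

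For accuracy, we must show that Step 4 moves the scores very little. For measures of equal mass, let $\mathcal W$ be the quadratic Wasserstein distance. Its square is the least quadratic cost of a coupling, and also the squared $L^2$ distance between the quantile functions. We use a one-dimensional form of an inequality of Peyre [13].

**Lemma 2.7.** *Let $\nu,\nu'$ be finite measures of equal mass on a bounded interval, and let $\Gamma$ be the difference of their distribution functions. If $\nu\ge\rho(t)\,dt$ with $\rho\ge0$, then $\mathcal W^2(\nu,\nu')\le6\int\Gamma^2/\rho$, where $0/0=0$.*

In each large bin, let $(f_j(u))_j$ be the solution of Step 3 with $(w,b)$ in place of $(W,B)$. Its values lie in $[0,V]$. Define a reference vector $\mathbf R^\circ$ by $R_i^\circ=f_{j(i)}(u_i)$ in large bins, and by the clipped raw score elsewhere.

**Lemma 2.8.** *Suppose Assumption 2.2 holds. Let $k$ be the number of maximal runs of equal beliefs along the reported ranking $\pi$, and put $k_*=\min\{k,\lceil n^{1/3}\rceil\}$. Then*
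$$\text{(a)}\ \ \mathbb E\|\widehat{\mathbf R}(\pi)-\mathbf R^\circ\|^2=\tilde O(k_*),\qquad\text{(b)}\ \ \mathbb E\|\mathbf R^\circ-\mathbf R\|^2\le\mathrm{OPT}(\pi)+\tilde O(1).$$

*Proof.* (a) All scores are bounded, so the lottery and the failures of $\mathcal E$ contribute $O(1)$. There are $\tilde O(1)$ bins. It thus suffices to treat one large bin on $\mathcal E$, conditionally on the bin memberships. Vectors below are restricted to that bin.

*The isotonic fits.* This step follows the pointwise analysis in [24]. Fix $u$ and $s\le j$, and let $s'$ be the first index with $f_{s'}=f_s$. By (2), $b_{[s',r]}/w_{[s',r]}\le f_s$ for all $r\ge s'$. Hence (1) and Lemma 2.5 give the upper bound in
$$f_r-\frac{C\ell^{15}}{\sqrt{m(r-j+1)}}\le F_j\le f_s+\frac{C\ell^{15}}{\sqrt{m(j-s+1)}}\qquad(s\le j\le r).$$
The lower bound is symmetric.

We can divide $\{1,\dots,D\}$ into at most $2k_*$ intervals on each of which $f_j$ varies by at most $\tau$, where $N\tau^2\le V^2k_*$:

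- If $k_*=\lceil n^{1/3}\rceil$, cut the range $[0,V]$ into $k_*$ equal parts.
- If $k_*=k$, take $\tau=0$. Consecutive blocks inside one run have equal ratios $b_j/w_j$, and so equal fits by (2). At most $k-1$ blocks meet more than one run.

For $j$ in such an interval $[s,r]$, we obtain
$$|F_j(u)-f_j(u)|\le e_j(u):=\tau+\frac{C\ell^{15}}{\sqrt{m\min\{j-s+1,\ r-j+1\}}}.$$
Since $N_j<2m$, summing harmonic series gives $\sum_jN_je_j(u)^2=\tilde O(k_*)$. The functions $e_j$ are nonrandom given the bin memberships. Therefore
$$\mathbb E\,\mathbf 1_{\mathcal E}\|\mathbf g-\mathbf R^\circ\|^2\le\sum_j\int w_je_j^2\,du=\tilde O(k_*).\tag{6}$$
Let $\tilde\nu$ and $\nu$ be the sums over $j$ of the images under $f_j$ of $W_j\,du$ and of $w_j\,du$, respectively. Coupling through $(j,u)$ gives, on $\mathcal E$,
$$\mathcal W^2(\hat\nu,\tilde\nu)\le\sum_j\int W_je_j^2\,du=\tilde O(k_*).\tag{7}$$

*The score distributions.* The ratio $b_A(u)/w_A(u)$ is the mean of $a$ under a law on $[0,V]$ that depends on $u$ through the exponential tilt $e^{au/\ell}$. Its derivative is a variance divided by $\ell$, and so lies in $[0,1]$. By (1), each $f_j$ is $1$-Lipschitz. Together with $w_j\ge e^{-6}N_j$, this yields
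$$\nu\ge e^{-6}M(t)\,dt,\qquad M(t):=\sum_jN_j\mathbf 1\{t\in f_j([0,1])\}.$$
The distribution functions of $\tilde\nu$ and $\nu$ differ by
$$\Gamma(t)=\sum_i\int_0^1\mathbf 1\{f_{j(i)}(u)\le t\}\,\big(K(u,u_i)-\bar q_i(u)\big)\,du,$$
where $\bar q_i$ is the density of $u_i$. If $t$ is outside the range of $f_{j(i)}$, the indicator is constant in $u$. The $i$th term then vanishes, because $K(\cdot,u_i)$ and $\bar q_i$ both integrate to one. The remaining $M(t)$ terms are independent, are bounded by $2\ell^6$, and have means at most $n^{-3}$ in absolute value. Hence $\mathbb E\,\Gamma(t)^2\le C\ell^{12}M(t)$.

The same argument applies to $\nu^\circ=\sum_i\delta_{R_i^\circ}$ in place of $\tilde\nu$, with centered indicators as the terms. Since $M$ vanishes outside $[0,V]$, Lemma 2.7 gives
$$\mathbb E\,\mathbf 1_{\mathcal E}\mathcal W^2(\tilde\nu,\nu)+\mathbb E\,\mathcal W^2(\nu^\circ,\nu)=\tilde O(1).\tag{8}$$

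*The final scores.* Step 4 matches quantiles, so $\mathbb E_\omega\|\widehat{\mathbf R}-\mathbf g\|^2=\mathcal W^2(\hat\nu,\sum_i\delta_{g_i})$. The triangle inequality gives
$$\big(\mathbb E_\omega\|\widehat{\mathbf R}-\mathbf R^\circ\|^2\big)^{1/2}\le\mathcal W(\hat\nu,\tilde\nu)+\mathcal W(\tilde\nu,\nu)+\mathcal W(\nu,\nu^\circ)+2\|\mathbf g-\mathbf R^\circ\|.$$
Now (6)–(8) prove (a).

(b) The expected number of items outside large bins is at most $2\ell^2m+1$, so those items contribute $\tilde O(1)$. In a large bin, a rule that gives item $i$ the score $r_{j(i)}(u_i)$ has conditional risk
$$\int\sum_j(w_jr_j^2-2b_jr_j)\,du+\text{constant}.$$
Among rules with $r_1\ge\cdots\ge r_D$, this is minimized by $f$.

Take any $(h_i)$ admissible for $\mathrm{OPT}(\pi)$. Clipping preserves the order and reduces the risk, so assume that the values lie in $[0,V]$. Replace each $h_i$ by the function $\bar h_i$ of the first item in its block. This gives a rule of the form just considered. Monotonicity implies that $\sum_i|\bar h_i-h_i|\le2mV$ pointwise, where the sum is over the bin. By (4), the replacement adds at most $4e^6mV^2$ to the conditional risk. Sum over bins, take expectations, and minimize over $(h_i)$. $\square$

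**Proof of Theorem 2.** If $G_i\succeq_{\rm lr}G_j$, with densities $\gamma,\gamma'$, then $\mu_i(y)-\mu_j(y)$ is a positive multiple of
$$\iint_{a>b}(a-b)\,\phi(y-a)\phi(y-b)\big[\gamma(a)\gamma'(b)-\gamma(b)\gamma'(a)\big]\ge0.$$
Thus $\mathrm{OPT}(\pi^\star)=\mathrm{Bayes}$. Put $\boldsymbol\mu=\mathbb E[\mathbf R\mid\mathbf y]$. The regret of any estimator $\mathbf x$ equals $\mathbb E\|\mathbf x-\boldsymbol\mu\|^2$, so Lemma 2.8(b) gives $\mathbb E\|\mathbf R^\circ-\boldsymbol\mu\|^2=\tilde O(1)$. Equal beliefs are consecutive along $\pi^\star$, so the two meanings of $k$ agree. Lemma 2.8(a) and the triangle inequality finish the proof. $\square$

**Proof of Theorem 3.** The first bound follows from Lemma 2.8 and the triangle inequality. For the second, let $\alpha=V^2/(V^2+4)$ and use the common rule $h(y)=V/2+\alpha(y-V/2)$. Its risk per item is at most $\alpha^2+(1-\alpha)^2V^2/4=\alpha$. $\square$

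## 3 Extensions

We now examine the limits of Theorem 1, the failure of the simpler repair, and the role of Assumption 2.3.

**Corrections of non-adjacent pairs.** An *upward shuffle* exchanges two wrongly ordered items, adjacent or not. Under the Isotonic Mechanism, it never hurts the owner [19, Theorem 5]. The restriction to adjacent pairs in Theorem 1(a) cannot be dropped by any mechanism that approaches the Bayes risk. Call a mechanism *neutral* if the law of its output, listed in reported order, depends only on the raw scores listed in that order.

**Theorem 4.** *Fix $V>0$ and $U(x)=(x-V/8)_+$. Consider neutral mechanisms whose regret under the true ranking is $o(n)$, uniformly under Assumptions 2.2 and 2.3. For every sufficiently large even $n$, there are $\mathbf R\in\{0,V/2,V\}^n$, a report, and an upward shuffle of that report that strictly lowers the owner's expected utility.*

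*Proof.* Consider two belief profiles, given by their masses on $(0,V/2,V)$:

| Profile | First $n/2$ items | Last $n/2$ items |
|---|---|---|
| A | $(0,\frac12,\frac12)$ | $(\frac12,\frac14,\frac14)$ |
| B | $(0,\frac14,\frac34)$ | $(\frac12,\frac12,0)$ |

Both satisfy Assumption 2.3 with the identity ranking. Let $v_A$ and $v_B$ be the values of $n^{-1}\sum_i\mathbb EU(\mu_i(y_i))$ under the two profiles. They do not depend on $n$. The regret is $o(n)$ and $U$ is Lipschitz. By the law of large numbers, the mechanism's utility per item therefore converges in $L^1$ to $v_A$ under A and to $v_B$ under B.

We first show that $v_A>v_B$. Write $U(x)=x-V/8+(V/8-x)_+$. The profiles have the same average quality, and $\mu_i\ge V/2$ in the first half. With $\phi_r(y)=\phi(y-rV/2)$, this gives
$$v_A-v_B=\frac V{64}\int\Big[(2\phi_0-3\phi_1-7\phi_2)_+-(2\phi_0-6\phi_1)_+\Big]\,dy.$$
On the half-line where $2\phi_0>6\phi_1$, log-concavity gives $\phi_2/\phi_1\le\phi_1/\phi_0<1/3$, and hence $7\phi_2<3\phi_1$. The integrand is positive there and nonnegative elsewhere.

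Now draw $\mathbf b$ from profile B. Mark each entry $V/2$ in its second half independently with probability $1/2$. Exchange the marked entries with equally many uniformly chosen entries $V$ in the first half. If there are too few, which is exponentially unlikely, do nothing. Call the result $\mathbf a$. Then $\mathbf b$ is obtained from $\mathbf a$ by upward shuffles.

We claim that the law of $\mathbf a$ is contiguous with respect to profile A. Both laws are uniform given three counts: the number of entries $V/2$ in the first half, and the numbers of entries $0$ and $V$ in the second. Outside the exceptional event, the counts of $\mathbf a$ are an injective linear image of a binomial variable and an independent trinomial vector. They therefore have point probabilities $O(n^{-3/2})$. They also lie within $O_P(\sqrt n)$ of their mean under A. For any fixed $s$, Stirling's formula shows that A gives probability at least $c_sn^{-3/2}$ to each count vector within $s\sqrt n$ of that mean, where $c_s>0$. This proves the claim.

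The utility per item with true scores $\mathbf a$ thus converges in probability to $v_A$. Let $H$ again denote expected utility as a function of the true scores in reported order. Since $U\ge0$,
$$\liminf\frac{\mathbb EH(\mathbf a)}n\ge v_A>v_B=\lim\frac{\mathbb EH(\mathbf b)}n .$$
For large $n$, some realization has $H(\mathbf a)>H(\mathbf b)$. One of the upward shuffles leading from $\mathbf a$ to $\mathbf b$ then lowers $H$. $\square$

**Tuning the soft constraint.** Let $\widehat{\mathbf R}^{\rm iso}(\pi)$ be the output of the Isotonic Mechanism. Consider the average proposed in [19],
$$\mathbf x=\theta\,\widehat{\mathbf R}^{\rm iso}(\pi)+(1-\theta)\,\mathbf y,$$
and allow an arbitrary data-driven weight $\theta=\theta_n(\pi,\mathbf y)\in[0,1]$. If this rule is truthful and consistent, it must trust even a completely reversed ranking.

**Proposition 3.1.** *Let half the entries of $\mathbf R$ equal $V$ and half equal $0$, and let $U(x)=(x-V)_+$. Suppose the true ranking gives risk $o(n)$ and at least as much expected utility as its reversal. Then, under the reversed ranking, $\theta\to1$ in probability and the risk is $(V^2/4+o(1))\,n$. For $V>2$, this is worse than the raw scores.*

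*Proof.* Under the true ranking, the expected utility is at most $\mathbb E\|\mathbf x-\mathbf R\|_1=o(n)$. It is therefore $o(n)$ under the reversal as well.

Listed in reversed order, $\mathbf R-V/2$ has nonpositive partial sums and total zero. Su's majorization lemma [19] says that lowering the partial sums of a vector, with its total fixed, lowers its isotonic projection in the majorization order. Hence $\mathbf e=\widehat{\mathbf R}^{\rm iso}-V/2$ has norm at most that of the projection of the noise alone. The latter has expected squared norm $\sum_{i\le n}1/i$ [17], so $\mathbb E\|\mathbf e\|^2=O(\log n)$.

We have $\mathbf x=V/2+(1-\theta)(\mathbf y-V/2)+\theta\mathbf e$. Fix $\epsilon>0$. With probability tending to one, at least $c_\epsilon n$ items satisfy $y_i-V/2\ge V/\epsilon$, for some $c_\epsilon>0$. If also $\theta\le1-\epsilon$, the utility is at least $c_\epsilon nV/2-\|\mathbf e\|_1$. It follows that $\mathbb P(\theta\le1-\epsilon)\to0$. Cauchy–Schwarz now gives $\mathbb E\|\mathbf x-V/2\|^2=o(n)$, while $\|\mathbf R-V/2\|^2=nV^2/4$. $\square$

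**Beliefs that are not ordered.** Without Assumption 2.3 there is no true ranking, although Theorem 3 still covers whatever the owner reports. If her utility is quadratic, she chooses nearly the ranking that the organizer would choose.

**Proposition 3.2.** *Suppose Assumption 2.2 holds and $U(x)=(x+1)_+^2$. Every optimal report $\hat\pi$ to the Isotonic Tweedie Mechanism satisfies*
$$\mathbb E\|\widehat{\mathbf R}(\hat\pi)-\mathbf R\|^2\le\min_\pi\mathrm{OPT}(\pi)+\tilde O(n^{2/3}).$$

*Proof.* For any $\mathbf x$ with entries at least $-1$,
$$\sum_iU(x_i)+\|\mathbf x-\mathbf R\|^2=\sum_iU(R_i)+2\langle\mathbf x+1,\mathbf x-\mathbf R\rangle.$$
Take $\mathbf x=\mathbf R^\circ$. A large bin contributes $\int\sum_j(f_j+1)(w_jf_j-b_j)\,du$ to the conditional mean of the inner product, and this is zero by (2). The other items contribute $\tilde O(1)$. By Lemma 2.8(a) and Cauchy–Schwarz, replacing $\mathbf R^\circ$ with $\widehat{\mathbf R}(\pi)$ changes the mean by $\tilde O(n^{2/3})$. Expected utility plus risk is therefore the same for all rankings, up to $\tilde O(n^{2/3})$. So $\hat\pi$ minimizes the risk up to that error, and Theorem 3 completes the proof. $\square$

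## 4 Discussion

An organizer need not know in advance how reliable an owner is. Her ranking can be weighed against the reviews at the Bayes-optimal level, with honesty remaining her best strategy. The incentive constraint costs at most logarithmic factors in worst-case regret. What must be given up is the promise that every correction of a ranking helps her.

Our results are asymptotic. The threshold $n_0(V)$ and the powers of $\log n$ are far too large for the mechanism to be used as stated. A simpler candidate comes from data fission [10]. Draw independent standard normal variables $\xi_i$, fix $\tau>0$, and group the items by the value of $y_i+\tau\xi_i$. Then run the Isotonic Mechanism on $y_i-\xi_i/\tau$ within each group. The two parts are independent given $\mathbf R$, so [19, Theorem 5] gives the weak form of Theorem 1(a) for every $n$. This rule conditions on a degraded review, and we have not analyzed its regret here.

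We also assume Gaussian noise of known variance, whereas the truthfulness theorem of [19] needs only exchangeability. Some knowledge of the noise is unavoidable, since one review per item cannot separate the reviewers' errors from the owner's. With several reviews per item the two can be separated. Whether exact truthfulness and optimal regret are then compatible under an unknown noise law remains open.

## Appendix

**Proof of Lemma 2.4.** The integral identity holds because $P_0=1$ and the other $P_r$ integrate to zero. On $[0,1]$ we have $|P_r|\le\sqrt{2r+1}$. Markov's inequality for polynomials gives $|P_r'|\le2\ell^2\sqrt{2r+1}$ for $r\le\ell$, and hence $|\mathcal TP_r|\le3\ell^3\sqrt{2r+1}$. Therefore $|K|\le(\ell+1)^2$ and $|J|\le3\ell^3(\ell+1)^2$, which gives the stated bound.

Let $g$ be $q_a$ or $\partial_aq_a$. As a function of $u$, it is entire and bounded by an absolute constant on the disc $|u|\le e^4$. Let $\varrho$ be the remainder after its Taylor polynomial of degree $\ell$ at zero. Cauchy's estimates give $|\varrho|+|\varrho'|\le C\ell n^{-4}$ on $[0,1]$. Since $K$ reproduces polynomials of degree at most $\ell$,
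$$\int K(\cdot,v)g(v)\,dv-g=\int K(\cdot,v)\varrho(v)\,dv-\varrho,$$
$$\int J(\cdot,v)g(v)\,dv-\mathcal Tg=\int J(\cdot,v)\varrho(v)\,dv-\mathcal T\varrho.$$
Both are at most $C\ell^7n^{-4}\le n^{-3}$ in absolute value. Finally, $\mathcal Tq_a=aq_a$ and $\mathcal T\partial_aq_a=\partial_a(aq_a)$. $\square$

**Proof of Lemma 2.5.** Fix an interval $A$ of $d$ blocks. Let $Z_r$ be the sum of $P_r(u_i)-\mathbb EP_r(u_i)$ over its items. By Hoeffding's inequality, $|Z_r|\le\ell\sqrt{(2\ell+1)N_A}$ except with probability $2e^{-\ell^2/2}$. For the Laplace variables,
$$\mathbb E\exp\Big(\frac{\pm\zeta_A}{2\ell^{12}\sqrt d}\Big)=\Big(1-\frac1{4d}\Big)^{-d}\le\frac43,$$
so $|\zeta_A|\le\ell^{14}\sqrt d$ except with probability $3e^{-\ell^2/2}$. Let $\mathcal E$ be the event that these bounds hold for all $r\le\ell$ and all of the at most $n^2$ intervals. It has the required probability.

We have $W_A-\mathbb EW_A=\sum_rZ_rP_r$ and $B_A-\mathbb EB_A=\zeta_A+\sum_rZ_r\mathcal TP_r$. The bounds on $P_r$ and $\mathcal TP_r$, with the bias bound of Lemma 2.4, show that on $\mathcal E$, uniformly in $u$,
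$$|W_A-w_A|+|B_A-b_A|\le\ell^{15}\sqrt{N_A}\le N_A/\ell .$$
Since $w_A\ge e^{-6}N_A$, we get $w_A/2\le W_A\le2w_A$. Since $0\le b_A/w_A\le V$, the stated bound on the ratios follows. That bound is at most $C/\ell\le1$, so the bin is regular. $\square$

**Proof of Lemma 2.7.** Assume that $\int\Gamma^2/\rho$ is finite. Suppose first that $\nu'\ge\rho\,dt$ as well. Let $I_r$ be the open interval between the $r$-quantiles of the two measures. For $t\in I_r$, we have $\Gamma(t)\ne0$ and $|\Gamma(t)|\ge\int_{I_r}\rho$. Indeed, one distribution function exceeds $r$ by at least the $\rho$-mass of $I_r$ to the left of $t$, and the other falls short of $r$ by at least the $\rho$-mass to the right. In particular, $\rho>0$ almost everywhere on $I_r$. By Cauchy–Schwarz,
$$|I_r|^2\le\int_{I_r}\rho\int_{I_r}\frac1\rho\le\int_{I_r}\frac{|\Gamma|}\rho .$$
The set $\{r:t\in I_r\}$ has length at most $|\Gamma(t)|$. Integrating over $r$ gives $\mathcal W^2(\nu,\nu')\le\int\Gamma^2/\rho$.

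In general, put $\nu_s=\nu'+2^{-s}(\nu-\nu')$ for $s=0,1,\dots$. Both $\nu_{s-1}$ and $\nu_s$ dominate $2^{-s}\rho\,dt$, and their distribution functions differ by $2^{-s}\Gamma$. Thus $\mathcal W^2(\nu_{s-1},\nu_s)\le2^{-s}\int\Gamma^2/\rho$. Since $\mathcal W(\nu_s,\nu')\to0$ and $(\sum_{s\ge1}2^{-s/2})^2<6$, the triangle inequality proves the lemma. $\square$
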